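\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,hyperref}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\I}{\mathbb{I}}
\newcommand{\pval}{\mathit{pval}}

\begin{document}

\title{A Short Proof of Validity for\\ Pairwise Randomization Tests of Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hypothesis of no spillovers leaves many potential outcomes unknown, so the classical randomization test does not apply to it. \citet{zhong2024} proposes the pairwise imputation-based randomization test (PIRT) and proves that rejecting at threshold $\alpha/2$ keeps the probability of a false rejection strictly below $\alpha$. That proof bounds a double sum from both sides and solves a quadratic inequality. This paper proves the same theorem, including the strict inequality, by conditioning on rejection. If the test rejected with probability at least $\alpha$, each of two independent rejected assignments would beat the other at least half the time, leaving no chance that they coincide. The proof is two short paragraphs, cites no lemma, and needs no calculation beyond dividing $\alpha/2$ by $\alpha$.
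\end{abstract}

\section{Introduction}\label{sec:intro}

A vaccine given to one child may protect her classmates, and a subsidy paid to one shop may cost its rivals customers. An experimenter who wants to test for such spillovers would like to rely only on the random assignment of treatment. However, the hypothesis that untreated units are unaffected says nothing about treated units. Fisher's randomization test, which needs the outcomes under every assignment, is therefore unavailable.

The pairwise imputation-based randomization test (PIRT) of \citet{zhong2024} gets around this by comparing assignments two at a time. Each comparison uses only units whose outcomes, under the null, are the same for both assignments. The \textit{p}-value is the probability that the observed assignment fails to beat a fresh draw from the design. The main theorem of that paper states that this \textit{p}-value is at most $\alpha/2$ with probability less than $\alpha$. The usual rank argument does not prove this, because pairwise comparisons can form cycles.

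In this paper, I give a shorter proof of that theorem. Suppose the rejection region had probability at least $\alpha$. Conditioning on it would then multiply probabilities by at most $1/\alpha$, which turns the threshold $\alpha/2$ into $1/2$. Of two independent draws from the region, each would thus beat the other at least half the time. This is impossible, since they never beat each other simultaneously and they are sometimes equal.

\paragraph{Literature Review}
Two lines of work are relevant. The first concerns randomization tests under interference. Conditional tests restrict the units and assignments until the null becomes sharp \citep{aronow2012,athey2018,basse2019}. The PIRT instead resamples from the whole design, and \citet{liu2026} adapt it to monotonicity hypotheses. The test, Theorem~\ref{theo:main}, and the observation that the null makes the two sides of a comparison agree are all due to \citet{zhong2024}.

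The second concerns guarantees that hold up to a factor of two. \citet{barber2021} prove one for the jackknife+ by counting the games played among the high scorers of a tournament, an idea they trace to \citet{landau1953}. Versions of this count appear in \citet{barber2023}, \citet[Proposition~5.2]{guan2023}, \citet[Lemma~6.4]{angelopoulos2024}, and \citet{bhattacharyya2026}. \citet{gasparin2026} uses a count to obtain a convex-order bound and then deduces the factor of two. The proof in \citet{zhong2024} is a weighted count, and it is the simplest earlier proof of Theorem~\ref{theo:main} that I know.

From these arguments I borrow the idea of comparing rejected points with one another. That a lottery cannot beat an independent copy of itself is also familiar from symmetric zero-sum games. My contribution is the conditioning step, which removes the need to carry out the count. I am not aware of an earlier proof in this form.

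Section~\ref{sec:setup} fixes the notation and the null hypothesis. Section~\ref{sec:pirt} defines the test, states the results, and compares the proofs. Section~\ref{sec:conclude} concludes, and Appendix~\ref{app:proof} contains all proofs.

\section{Setup and Null Hypothesis}\label{sec:setup}

The framework is that of \citet{zhong2024}. There are $N$ units. Each assignment $d\in\{0,1\}^N$ has a fixed vector of potential outcomes $Y(d)\in\mathbb{R}^N$. The experimenter draws $D^{obs}$ from a known design $P$, which may be any distribution on $\{0,1\}^N$, and observes $Y(D^{obs})$.

\begin{definition}[Partially sharp null and imputable units]\label{def:null}
Given sets $\mathcal{D}_1,\dots,\mathcal{D}_N\subseteq\{0,1\}^N$, the units imputable under $d$ are $\I(d)=\{i: d\in\mathcal{D}_i\}$. The partially sharp null hypothesis is
\[
H_0:\quad Y_i(d)=Y_i(d')\quad\text{for all } d,d'\in\{0,1\}^N \text{ and all } i\in\I(d)\cap\I(d').
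\]
\end{definition}

In the leading case, units are separated by distances $G_{i,j}$, and $\mathcal{D}_i$ consists of the assignments that treat no unit $j$ with $G_{i,j}\le\epsilon_s$. Then $H_0$ is the hypothesis $H_0^{\epsilon_s}$ of no interference beyond distance $\epsilon_s$, for which Zhong states the theorem. The form of $\mathcal{D}_i$ plays no role in the proof.

\paragraph{Running Example.}
Eight units form four couples $(a_e,b_e)$, $e=0,1,2,3$. Partners are at distance $1$, and other distinct units are at distance $2$. Take $\epsilon_s=0$, so that $\I(d)$ is the set of units left untreated by $d$. Under every assignment, each $a$-unit has outcome $1$ and each $b$-unit has outcome $0$, so $H_0$ holds. The design has four assignments, listed by their treated units:
\[
\delta_0=\{a_0\},\qquad \delta_1=\{a_1,b_3\},\qquad \delta_2=\{a_2,b_1\},\qquad \delta_3=\{a_3,b_2\}.
\]
For a given $\alpha\in(0,1)$, each of $\delta_1,\delta_2,\delta_3$ has probability $\alpha/4$, and $\delta_0$ has the rest.

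\section{Validity of the PIRT}\label{sec:pirt}

\subsection{Pairwise Imputable Statistics}

\begin{definition}[Pairwise imputable statistic]\label{def:stat}
A statistic $T:\mathbb{R}^N\times\{0,1\}^N\times\{0,1\}^N\to\mathbb{R}\cup\{\infty\}$ is pairwise imputable if $T(Y,d,d')$ depends on $Y$ only through the coordinates in $\I(d)\cap\I(d')$.
\end{definition}

\paragraph{Running Example Continued.}
Among the units untreated under both $d$ and $d'$, call a unit a neighbor if $d$ treats its partner, and a control otherwise. The difference in means $T(Y,d,d')$ is the mean outcome of the neighbors minus that of the controls. It is pairwise imputable.\footnote{Set $T=\infty$ if either group is empty. This does not happen for any pair of assignments used in the examples.}

\subsection{Pairwise Comparison-Based \textit{p}-values}

\begin{definition}[PIRT]\label{def:pirt}
For a pairwise imputable statistic $T$ and $D\sim P$, let
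\[
\pval(d)=P\bigl(T(Y(d),D,d)\ge T(Y(d),d,D)\bigr).
\]
The PIRT rejects $H_0$ when $\pval(D^{obs})\le\alpha/2$.
\end{definition}

Say that $d$ \emph{beats} $d'$ if $T(Y(d),d,d')>T(Y(d),d',d)$. No assignment beats itself, and Definition~\ref{def:pirt} reads
\[
\pval(d)=P(d\text{ does not beat }D).
\]

\begin{theorem}[{\citealp[Theorem~1]{zhong2024}}]\label{theo:main}
If $H_0$ holds, then for every design $P$, every pairwise imputable statistic $T$, and every $\alpha\in(0,1)$,
\[
P\bigl(\pval(D^{obs})\le\alpha/2\bigr)<\alpha.
\]
\end{theorem}

The new proof opens Appendix~\ref{app:proof}. It uses the null only to show that two assignments cannot beat each other.\footnote{The proof is unchanged if $\I(d)\cap\I(d')$ is replaced, in Definitions~\ref{def:null} and~\ref{def:stat}, by any set $\I(d,d')=\I(d',d)$. It therefore also covers the intersection hypotheses in Appendix~B of \citet{zhong2024}.}

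\paragraph{Running Example Continued.}
The units untreated under both $\delta_1$ and $\delta_2$ are $a_0,b_0,b_2,a_3$. The only neighbor among them is $a_3$ under $\delta_1$ and $b_2$ under $\delta_2$. Hence $T(Y,\delta_1,\delta_2)=2/3$ and $T(Y,\delta_2,\delta_1)=-2/3$, so $\delta_1$ beats $\delta_2$. In the same way, $\delta_2$ beats $\delta_3$ and $\delta_3$ beats $\delta_1$. All three beat $\delta_0$, by $1/6$ against $-1/2$. Each assignment in the cycle thus has \textit{p}-value $\alpha/2$, and the test rejects with probability $3\alpha/4$. This exceeds the bound $\alpha/2$ that a ranking of the assignments would give.

\paragraph{Comparison to the Counting Proof}
Let $A$ be the rejection region, let $w=P(A)$, and let $H(d,d')$ indicate that $d$ does not beat $d'$. After showing that $H(d,d')+H(d',d)\ge1$, \citet{zhong2024} establishes the chain
\begin{align*}
\frac{w\alpha}{2}
&\ge\sum_{d\in A}\sum_{d'}H(d,d')P(d)P(d')
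\ge\sum_{d\in A}\sum_{d'\in A}H(d,d')P(d)P(d')\\
&=\sum_{d\in A}\sum_{d'\in A}\frac{H(d,d')+H(d',d)}{2}P(d)P(d')
>\frac{w^2}{2}
\end{align*}
and solves for $w$. The last inequality requires the trivial case $w=0$ to be set aside.

The proof below replaces this chain with one use of $P(B\mid A)\le P(B)/P(A)$ and the fact that the probabilities of disjoint events add up to at most one. There is no double sum to construct and symmetrize, no quadratic inequality, and no separate case.

The simplification is in the argument, and both proofs rest on the same fact about tournaments. This is unavoidable, because the theorem contains that fact. Given a tournament on $n$ players, identify the players with assignments of probability $\alpha/n$ each. Put the remaining probability on one more assignment that loses to all of them, and let $T(Y,d,d')$ indicate that $d$ wins against $d'$. By Theorem~\ref{theo:main}, some player is not rejected. If that player has $\ell$ losses, then $(1+\ell)\alpha/n>\alpha/2$. This is the classical statement that some player loses at least $(n-1)/2$ games.

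\subsection{Monte Carlo \textit{p}-values and Sharpness}

Two complements follow, neither of which is needed for Theorem~\ref{theo:main}. In applications, one draws $d^1,\dots,d^R$ from $P$, independently of each other and of $D^{obs}$, and computes
\[
\widehat{\pval}=\frac{1+\sum_{r=1}^R 1\{D^{obs}\text{ does not beat }d^r\}}{1+R}.
\]
This version needs no count of its own.

\begin{corollary}\label{cor:mc}
If $H_0$ holds, then $\Pr(\widehat{\pval}\le\alpha/2)<\alpha$ for every $R\ge1$ and every $\alpha\in(0,1)$.
\end{corollary}

Corollary~\ref{cor:mc} is the analogue for the PIRT of Theorem~3.3 in \citet{guan2023}, and its proof uses the same standard device of conditioning on the unordered draws.

Lengthening the cycle in the running example shows that the constant in Theorem~\ref{theo:main} cannot be lowered. Regular tournaments are the usual extreme case for such bounds, and \citet{barber2021} prove sharpness for the jackknife+.

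\begin{proposition}\label{prop:sharp}
For every $\alpha\in(0,1)$ and every integer $m\ge1$, there are a network of couples, a design, and binary outcomes unaffected by treatment for which the PIRT based on the difference in means rejects with probability $\alpha(2m+1)/(2m+2)$.
\end{proposition}

\section{Conclusion}\label{sec:conclude}

The PIRT is valid because a rejection region of probability $\alpha$ or more would define a lottery over finitely many assignments that beats its own copy at least half the time. This also explains the threshold: $\alpha/2$ is the number that becomes $1/2$ after conditioning on an event of probability $\alpha$. By Proposition~\ref{prop:sharp}, a better constant requires assumptions on the design, the network, or the outcomes, even for the difference in means.

\appendix

\section{Proof of the Results}\label{app:proof}

\paragraph{Proof of Theorem~\ref{theo:main}.}
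Under $H_0$, the vectors $Y(d)$ and $Y(d')$ agree on $\I(d)\cap\I(d')$, so they give the same value of $T(\cdot,d,d')$ and the same value of $T(\cdot,d',d)$. These two values cannot each exceed the other, so $d$ and $d'$ cannot beat each other.

Suppose that $A=\{d:\pval(d)\le\alpha/2\}$ has $P(A)\ge\alpha$, and draw $U$ and $V$ independently from $P(\cdot\mid A)$. For every $d\in A$,
\[
\Pr(d\text{ does not beat }V)\;\le\;\frac{\pval(d)}{P(A)}\;\le\;\frac12 .
\]
Since $U$ lies in $A$ and is independent of $V$, it beats $V$ with probability at least $1/2$. Likewise, $V$ beats $U$ with probability at least $1/2$. These events are disjoint, so with probability one, one of them occurs. But neither occurs when $U=V$, which has positive probability because $A$ is finite. This contradiction gives $P(A)<\alpha$. \qed

\paragraph{Proof of Corollary~\ref{cor:mc}.}
Put $d^0=D^{obs}$, and let $\hat P$ be the empirical distribution of $d^0,\dots,d^R$. Since $d^0$ does not beat itself, $\widehat{\pval}$ is the \textit{p}-value of $d^0$ under the design $\hat P$. The draws are exchangeable, so the conditional distribution of $d^0$ given $\hat P$ is $\hat P$. Theorem~\ref{theo:main}, applied to this design, gives $\Pr(\widehat{\pval}\le\alpha/2\mid\hat P)<\alpha$. Averaging over the finitely many values of $\hat P$ completes the proof. \qed

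\paragraph{Proof of Proposition~\ref{prop:sharp}.}
On $\{1,\dots,2m+1\}$, draw an arc $j\to k$ when $k-j$ is congruent to one of $1,\dots,m$ modulo $2m+1$. Any two vertices are joined by exactly one arc, and each vertex has $m$ arcs in and $m$ arcs out. Form a couple $(a_e,b_e)$ for each arc $e$, and one further couple $(a_0,b_0)$. Use the distances, outcomes, null hypothesis, and statistic of the running example.

For $j\ge1$, let $\delta_j$ treat $a_e$ for each arc $e$ leaving $j$ and $b_e$ for each arc $e$ entering $j$, and give $\delta_j$ probability $\alpha/(2m+2)$. Give the remaining probability to $\delta_0$, which treats only $a_0$. Distinct assignments treat disjoint sets of units. In each comparison below, the neighbors form a nonempty proper subset of the jointly untreated units. Thus $T$ has the sign of the neighbor mean minus the mean over all jointly untreated units.

If $j\to k$, the units untreated under both $\delta_j$ and $\delta_k$ have mean outcome $1/2$. Among them, the neighbors under $\delta_j$ have $m$ ones and $m-1$ zeros, and the neighbors under $\delta_k$ have $m-1$ ones and $m$ zeros. Hence $T(Y,\delta_j,\delta_k)>0>T(Y,\delta_k,\delta_j)$, and $\delta_j$ beats $\delta_k$.

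For $j\ge1$, the units untreated under both $\delta_j$ and $\delta_0$ have mean outcome strictly between $0$ and $1/2$. The neighbor mean is $1/2$ under $\delta_j$ and $0$ under $\delta_0$. Hence $\delta_j$ beats $\delta_0$.

It follows that $\pval(\delta_0)=1$. Each other $\delta_j$ fails to beat only itself and its $m$ predecessors, so $\pval(\delta_j)=(m+1)\alpha/(2m+2)=\alpha/2$. The test rejects exactly at these $2m+1$ assignments. \qed

\end{document}
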